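\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\z}{\zeta}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{assumption}[thrm]{Assumption}

\begin{document}

\title[Decay Rate versus Controller Order]{Decay Rate versus Controller Order in the Passive Stabilisation of Serially Connected Euler-Bernoulli Beams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93D15, 93D23, 74K10, 30E10}
\keywords{Euler-Bernoulli beam, serially connected beams, rapid stabilisation, passive controller, controller order.}

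\begin{abstract}
A chain of rigidly joined Euler-Bernoulli beams with piecewise Lipschitz, uniformly positive coefficients is clamped at one end. At the other end, a passive linear controller with $n$ states feeds the velocity back to the shear force. We prove that the best exponential decay rate obtainable in this way lies between two positive multiples of $n+1$. In particular, finite-dimensional passive controllers achieve arbitrarily large decay rates. The upper bound persists if passive controllers act at both ends and at all joints. If the mass density or the stiffness jumps at some joint, a linear upper bound also holds for non-passive linear feedback from the end velocity to the end force.
\end{abstract}

\maketitle

\section{Introduction}

Flexible structures are commonly damped by passive devices, because such devices cannot make a conservative structure unstable, however poorly it has been modelled. This article asks how fast they can make it decay. We study the Euler-Bernoulli equation
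\[
 \rho(\z)w_{tt}+(EI(\z)w_{\z\z})_{\z\z}=0,\qquad t\ge0,\ \z\in(l^{j-1},l^j),\ j=1,\dots,m, \tag{EB}\label{EB}
\]
on a chain $0=l^0<\dots<l^m=L$. Earlier work falls into three groups.
\begin{enumerate}
\item \emph{Passive feedback.} Chen, Delfour, Krall and Payre \cite{CDKP} stabilised chains of homogeneous beams exponentially by a damper at one end. Single beams were treated with dynamic controllers by Morg\"ul \cite{Mor} and with variable coefficients by Guo \cite{Guo}. Augner \cite{A}, building on \cite{AJ}, admitted piecewise Lipschitz coefficients with monotone jumps, and finite-dimensional passive controllers at the ends and joints. These results give some positive rate, not a prescribed one. For finite-dimensional plants, dissipative gains assigning selected eigenvalues are designed in \cite{MG}.
\item \emph{Rapid stabilisation.} Prescribed rates are reached by Gramian methods \cite{Kom,Urq} and by backstepping, see \cite{SGK} for beams and \cite{GHMXZ} for recent quantitative results. These feedback laws use the whole infinite-dimensional state and are not subject to a passivity constraint.
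\item \emph{Finite-dimensional compensators.} Designs such as \cite{Sch,BLV} split off finitely many modes and need the others to decay at the desired rate already. An undamped beam has no decaying modes.
\end{enumerate}
It is shown in \cite{A} that dynamic passive controllers may replace static dampers. What, if anything, is gained from their internal states? We know of no earlier answer, and we give one that is sharp in order of magnitude.

Our basic configuration has rigid joints, i.e.\ $w$, $w_\z$, $EIw_{\z\z}$ and $(EIw_{\z\z})_\z$ are continuous, and
\begin{equation}\label{BC}
 w(t,L)=w_\z(t,L)=(EIw_{\z\z})(t,0)=0,\qquad u(t)=(EIw_{\z\z})_\z(t,0),\qquad y(t)=w_t(t,0).
\end{equation}
The loop is closed by a real linear controller of \emph{order} $n$,
\begin{equation}\label{C}
 \dot x_c=A_cx_c+B_cy,\qquad -u=C_cx_c+D_cy,\qquad x_c(t)\in X_c,\quad \dim X_c=n.
\end{equation}

\begin{assumption}[Regularity]\label{R}
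Throughout, $\rho$ and $EI$ are Lipschitz continuous and uniformly positive on each interval $(l^{j-1},l^j)$. No condition is imposed on their jumps.
\end{assumption}

We show that the best decay rate over passive controllers \eqref{C} of order at most $n$ is comparable to $n+1$. Passive controllers attached to further ends and joints cannot improve this order of growth. If the coefficients have a jump, then dropping passivity in \eqref{C} cannot improve it either.

The main work is the construction. To obtain the rate $\sigma$, one has to treat individually a number of modes proportional to $\sigma$, with frequencies up to the order of $\sigma^2$. On average only a bounded number of states may be spent on each of them, and neither passivity nor the decay of the remaining modes may be lost.

Section \ref{sec2} recalls well-posedness and derives the spectral information we need. Section \ref{sec3} contains the upper bound for passive controllers (Theorem \ref{upper}), the construction (Theorem \ref{lower}) and the upper bound for chains with a jump (Theorem \ref{jump}). Theorem \ref{main} combines them, and Section \ref{sec4} lists what remains open. We write $f\lesssim g$ or $f=O(g)$ for a bound with a constant depending only on the chain, unless stated otherwise, and $f\asymp g$ if $f\lesssim g\lesssim f$.

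\section{Well-posedness and spectral data}\label{sec2}

As in \cite{A}, the state is $x=(\rho w_t,w_{\z\z})\in X=L_2(0,L;\C^2)$, with $\|x\|^2=\int(|x_1|^2/\rho+EI|x_2|^2)\dd\z$. Then \eqref{EB} reads
\[
 \dot x=\mathfrak Ax:=\big(-(EIx_2)'',\,(x_1/\rho)''\big),
\]
where $D(\mathfrak A)$ requires $x_1/\rho$ and $EIx_2$ to be of class $H^2$ on each beam. The \emph{traces} of $x$ are the one-sided values of these two functions and of their first derivatives at the points $l^j$.

\begin{dfntn}[Passive controllers and passive closures]
The controller \eqref{C} is \emph{strictly passive} if $A_c$ is Hurwitz, $D_c>0$ and, for some inner product on $X_c$ and some $\kappa>0$,
\[
 \Re(A_cx_c+B_cy\mid x_c)\le\Re\big((C_cx_c+D_cy)\bar y\big)-\kappa|y|^2\quad\text{for all }x_c,y.
\]
It is \emph{passive} if this inequality holds with $\kappa=0$.

A \emph{passive closure of order $n$} is the generator $\A$ of a contraction semigroup on $X\times X_c$, $\dim X_c=n$, such that $D(\A)\subseteq D(\mathfrak A)\times X_c$, the first component of $\A(x,x_c)$ is $\mathfrak Ax$, and $(x,0)\in D(\A)$ with $\A(x,0)=(\mathfrak Ax,0)$ whenever all traces of $x\in D(\mathfrak A)$ vanish. Its \emph{decay rate} is the supremum of all $\sigma$ for which $\ee^{\sigma t}\|\ee^{t\A}\|$ is bounded on $t\ge0$.
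\end{dfntn}

Strictly passive controllers satisfy \cite[Assumption 3.1]{A}. By \cite[Proposition 2.5]{A}, connecting passive finite-dimensional controllers to the ends and joints gives the generator of a contraction semigroup with compact resolvent. Hence all these closed loops are passive closures, including \eqref{EB}, \eqref{BC}, \eqref{C} with a passive controller.

Let $0<\omega_1\le\omega_2\le\dots$ be the natural frequencies for $u=0$, with real modes $\phi_j$ orthonormal in $L_2(\rho\dd\z)$. For $j\in\mathbb Z\setminus\{0\}$ put $\omega_{-j}=-\omega_j$, $p_j=\ii\omega_j$, $\beta_j=\phi_{|j|}(0)/\sqrt2$ and $b_j=\beta_j^2$. In orthonormal modal coordinates, the system \eqref{EB}, \eqref{BC} and its transfer function are
\begin{equation}\label{modal}
 \dot x_j=p_jx_j+\beta_ju,\qquad y=\sum_j\beta_jx_j,\qquad Y(s)=\sum_j\frac{b_j}{s-p_j}.
\end{equation}

For each $k>0$ there is a real solution $v\ne0$ of $(EIv'')''=k^4\rho v$ with $v(L)=v'(L)=(EIv'')(0)=0$. The continuous vector $\mathbf v=(v,v'/k,EIv''/k^2,(EIv'')'/k^3)$ satisfies
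\[
 \mathbf v'=k\,(v_2,\ v_3/EI,\ v_4,\ \rho v_1).
\]
We use a sign argument that goes back to \cite{LN} and also appears in \cite{A}. If $\mathbf v$ is componentwise non-negative at some point, it is strictly positive to the right of that point. Likewise, strictly alternating signs persist to the left. The boundary conditions therefore exclude that $\pm\mathbf v$ is strictly positive or strictly alternating anywhere. They also exclude $\phi_j(0)=0$. Thus $b_j>0$, and the $\omega_j$ are simple.

Put $a=(\rho/EI)^{1/4}$, $\mu=(\rho EI)^{1/2}$, $T_j=\int_{l^{j-1}}^{l^j}a\dd\z$, $N=\max|\mathbf v|$ and
\[
 (t_1,t_2,t_3,t_4)=\Big(v_1,\frac{v_2}a,\frac{v_3}\mu,\frac{v_4}{a\mu}\Big),\qquad z_\pm=t_1\pm t_2+t_3\pm t_4,\qquad z=(t_1-t_3)-\ii(t_2-t_4).
\]

\begin{lmm}[High-frequency solutions]\label{wkb}
As $k\to\infty$, the following hold.
\begin{enumerate}
\item $|z|\asymp N$ everywhere, and $\int\rho v^2\dd\z\asymp N^2$.
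\item Up to errors $O(N/k)$, we have $z(0)=t_1(0)+\ii(t_1(0)+2t_4(0))$ and $z(L)=(\ii-1)t_3(L)$.
\item $z(l^{j-1}+)=c_j\ee^{-\ii kT_j}z(l^j-)+o(N)$, with constants $c_j\ne0$.
\item $z(l^j-)=S_jz(l^j+)+O(N/k)$ for $j<m$, where $S_jz=a_jz+a_j'\bar z$ with constants $|a_j|>|a_j'|$. Moreover, $a_j'=0$ if and only if $\rho$ and $EI$ are both continuous at $l^j$.
\end{enumerate}
\end{lmm}

\textbf{Proof.}
On each beam, $z_\pm'=\pm kaz_\pm+O(|\mathbf v|)$ and $z'=\ii kaz+O(|\mathbf v|)$. The remainders are linear in $\mathbf v$, with bounded coefficients independent of $k$. Variation of constants gives, for some $c>0$,
\begin{equation}\label{layer}
 |z_+|\lesssim N\big(\ee^{-ck(l^j-\z)}+k^{-1}\big),\qquad |z_-|\lesssim N\big(\ee^{-ck(\z-l^{j-1})}+k^{-1}\big).
\end{equation}
Together with the boundary conditions this proves (2).

The excluded sign patterns imply $|z_\pm|\le|z_\mp|+2|z|$. At each point one of $z_\pm$ is $O(N/k)$, so $|\mathbf v|+N/k\asymp|z|+N/k$. By Gronwall's inequality for $|z|$ on each beam, and by continuity of $\mathbf v$, this quantity is comparable to $N$ on all of $[0,L]$. Hence $|z|\asymp N$ for large $k$.

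Next, $z'=(\ii ka+g_1)z+g_2\bar z+O(|z_+|+|z_-|)$ with fixed $g_1,g_2\in L_\infty$. The functions $\tilde z=N^{-1}z\exp(-\int(\ii ka+g_1))$ are uniformly bounded and uniformly Lipschitz on each beam. They satisfy
\[
 \tilde z'=g_3\,\ee^{-2\ii k\int a}\,\bar{\tilde z}+O\big((|z_+|+|z_-|)/N\big)
\]
with a fixed $g_3\in L_\infty$. By the Arzel\`a-Ascoli theorem, the Riemann-Lebesgue lemma and \eqref{layer}, $\tilde z$ is constant up to $o(1)$ on each beam. This gives (3). Since $v=\frac12\Re z+\frac14(z_++z_-)$, it also completes (1).

Part (4) is the classical computation of wave transmission at a step, cf.\ \cite{CH}. Put $\chi=a(l^j-)/a(l^j+)$, $\psi=\mu(l^j-)/\mu(l^j+)$ and $\epsilon=(1-\psi)/(1+\psi)$. If $t_1,\dots,t_4$ are the left limits, the right limits are $t_1,\chi t_2,\psi t_3,\chi\psi t_4$. Write $\xi=t_1-t_3$ and $\xi'=t_2-t_4$. Up to $O(N/k)$, the relations $z_-(l^j-)=z_+(l^j+)=0$ give
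\[
 t_1+t_3=t_2+t_4=-\epsilon\,\frac{\xi+\chi\xi'}{1+\chi}.
\]
Consequently $(\xi,\xi')$ is carried to its right limit by the matrix
\[
 \frac{1+\psi}2\left[\begin{pmatrix}1&0\\0&\chi\end{pmatrix}-\frac{\epsilon^2}{1+\chi}\begin{pmatrix}1&\chi\\\chi&\chi^2\end{pmatrix}\right].
\]
The bracket is symmetric, with positive diagonal and determinant $\chi(1-\epsilon^2)>0$. So it is positive definite, and it is scalar exactly when $\chi=\psi=1$. The inverse has the same properties, which proves (4). \qed

Let $\ell(s)=(1+|s|)^{1/2}$. Let $\delta(s)$ be the distance from $s$ to the set of all $p_j$, and $\delta_J(s)$ the distance to those with $|j|>J$.

\begin{lmm}[Spectral data]\label{data}
For $j\ge1$ we have $b_j\asymp1$, $\omega_j\asymp j^2$ and $\omega_{j+1}-\omega_j\asymp j$. If $p_j$ is a pole nearest to $s\in\C$, and $J\ge1$, then
\begin{gather}
 \sum_{i\ne j}|s-p_i|^{-2}\lesssim j^{-2}\asymp\ell(\Im s)^{-2},\qquad \sum_{|i|>J}|s-p_i|^{-2}\lesssim\delta_J(s)^{-2}+J^{-2},\label{sums}\\
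 Y(s)=\frac{b_j}{s-p_j}+O\big(1/\ell(s)\big).\label{reg}
\end{gather}
\end{lmm}

\textbf{Proof.}
If $k^2$ is not a natural frequency, then $v=k^3v_4(0)\sum_{j\ge1}\phi_j(0)\phi_j/(\omega_j^2-k^4)$. Therefore
\begin{equation}\label{U}
 U(k):=-\ii kY(\ii k^2)=k^3\sum_{j\ge1}\frac{\phi_j(0)^2}{\omega_j^2-k^4}=\frac{v_1(0)}{v_4(0)},\qquad U'=\frac{3U}k+\frac{4\int\rho v^2\dd\z}{v_4(0)^2}.
\end{equation}
Lemma \ref{wkb}(1),(2) gives $U'\asymp1+U^2$ for large $k$. Thus $U=\tan\Theta$ with $\Theta'\asymp1$. The positive poles $k_j=\sqrt{\omega_j}$ of $U$ have residues $-b_j/2$, so $k_{j+1}-k_j\asymp1$ and $b_j\asymp1$. This proves the first assertions. Since $|\omega_i-\omega_j|\gtrsim|i-j|(|i|+|j|)$, it also proves \eqref{sums}.

In the horizontal strip where $p_j$ is a nearest pole, the function $Y-b_j/(s-p_j)$ has derivative $O(j^{-2})$. For large $j$ and a small fixed $c>0$, it is $O(1/j)$ at $s=\ii(k_j+c)^2$. With conjugation symmetry, this gives \eqref{reg} for $|\Re s|\le\ell(\Im s)$. In particular $(1+s)^{1/2}Y(s)$ is bounded on the curve $\Re s=\ell(\Im s)$. To the right of this curve $Y$ is bounded, so the Phragm\'en-Lindel\"of principle gives $|Y|\lesssim1/\ell$ there. As also $\delta\gtrsim\ell$ there and $Y$ is odd, \eqref{reg} holds everywhere. \qed

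Let $Z(s)=D_c+C_c(s-A_c)^{-1}B_c$. By \eqref{modal}, a point $s\notin\{p_j\}$ is a closed-loop eigenvalue exactly when $\det(s-A_c)(1+Y(s)Z(s))$ vanishes there. The point $p_j$ is one exactly when $\det(s-A_c)Z(s)$ vanishes there. Thus, for $Z\not\equiv0$:
\begin{quote}
{\bf (E)} Every zero of $Y+1/Z$ outside $\{p_j\}$ is an eigenvalue. For a minimal realisation, the only other eigenvalues are the $p_j$ with $Z(p_j)=0$.
\end{quote}
Put $b_*=\inf_jb_j>0$.

\begin{lmm}[From eigenvalues to decay]\label{gph}
Let \eqref{C} be passive and $0<\sigma\le b_*D_c/2$. Then the closed loop has finitely many eigenvalues in $\Re s\ge-\sigma$. If there are none, its decay rate is at least $\sigma$.
\end{lmm}

\textbf{Proof.}
Here constants may depend on the controller and on $\sigma$. Let $(s-\A)(x,x_c)=(f,f_c)$ have norm at most $1$, where $\Re s\ge-\sigma$ and $|s|\to\infty$. Let $p_j$ be a nearest pole. For $i\ne j$ we have $x_i=(f_i+\beta_iu)/(s-p_i)$, so $y=\beta_jx_j+o(1)u+O(1)$ by Lemma \ref{data}. Also $-u=(D_c+o(1))y+O(1)$. The $j$-th equation becomes
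\[
 \big(s-p_j+b_jD_c+o(1)\big)x_j=O(1).
\]
Since $\Re s+b_jD_c\ge\sigma$, first $x_j$, then $u$ and $y$, and finally $\|(x,x_c)\|$ are bounded. Both claims now follow from compactness of the resolvent and the Gearhart-Pr\"uss-Huang theorem \cite[Theorem V.1.11]{EN}. \qed

In particular, a static damper $Z=D_c>0$ has a positive decay rate, because $\Re Y\ge0$ for $\Re s\ge0$.

\section{Stability properties}\label{sec3}

We begin with the obstruction. It comes from a trace identity, in the spirit of Liv\v sic's trace formula \cite{GK} and of Fano's limits on passive matching \cite{Fano}. Let $\omega_*$ be the smallest of the fundamental frequencies of the $m$ beams, each clamped at both of its ends.

\begin{thrm}[Limit for Passive Closures]\label{upper}
There is a constant $C$, depending only on the chain, such that every passive closure of order $n$ has an eigenvalue with real part at least $-5\omega_*n-C$.
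\end{thrm}

\textbf{Proof.}
Let $\mathcal K=(\omega_*-\A)^{-1}$, and let $A_0$ be the skew-adjoint generator of the uncontrolled chain. The range of $\mathcal K-\big((\omega_*-A_0)^{-1}\oplus0\big)$ lies in $\ker(\omega_*-\mathfrak A)\times X_c$, which has dimension $r=4m+n$. So the singular values of $\mathcal K$ satisfy $s_i\le C_0$ and $s_{r+i}\le C_0i^{-2}$ for $i\ge1$, with $C_0$ depending only on the chain. In particular $\mathcal K$ is of trace class.

Order its eigenvalues $\mu_i$ by decreasing modulus, counting algebraic multiplicities. For $N\ge9r/4$, Weyl's inequality $\prod_{i\le N}|\mu_i|\le\prod_{i\le N}s_i$ gives
\[
 |\mu_N|\le C_0\big((N-r)!\big)^{-2/N}\le C_0(N/5)^{-10/9}.
\]

Let $\phi$ be a clamped mode with frequency $\omega_*$, extended by zero, and let $x=(\rho\phi,0)$. All traces of $x$ vanish, $\mathfrak Ax\perp x$ and $\|\mathfrak Ax\|=\omega_*\|x\|$. Hence $f=(\omega_*-\A)(x,0)$ satisfies $\Re(\mathcal Kf\mid f)=\|f\|^2/(2\omega_*)$. Dissipativity gives $\mathcal K+\mathcal K^*\ge0$, and so $\Re\operatorname{tr}\mathcal K\ge1/(2\omega_*)$.

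Suppose that all eigenvalues of $\A$ have real part at most $-\sigma<0$, so that $|\mu_i|\le1/\sigma$. Take $N=\lceil9r/4\rceil+N_1$, with $N_1$ depending only on the chain and so large that $\sum_{i>N}|\mu_i|\le1/(20\omega_*)$. Lidskii's theorem $\operatorname{tr}\mathcal K=\sum\mu_i$ (see \cite{GK}) yields
\[
 \frac1{2\omega_*}\le\frac N\sigma+\frac1{20\omega_*}.
\]
Thus $\sigma\le\frac{20}9\omega_*N\le5\omega_*n+O(1)$. \qed

One port suffices to reach this order of growth.

\begin{thrm}[Rapid Passive Stabilisation]\label{lower}
There is a constant $C$, depending only on the chain, such that for every $\sigma\ge C$ some strictly passive controller \eqref{C} of order at most $C\sigma$ gives a decay rate of at least $\sigma$.
\end{thrm}

We look for $Z$ in the form $Y+1/Z=G/h$, where $h$ is rational with poles on $\Re s=-2\sigma$ and $G$ has no zeros in $\Re s\ge-\sigma$. Passivity then becomes an interpolation problem for the positive real function $h/G$, a classical point of view \cite{YS}. The residues of $G$ will be exactly $b_jh(p_j)$. This makes $Z$ rational without truncating $Y$, and $h$ needs to be estimated only on the imaginary axis.

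\medskip
\textbf{Proof.}
We first fix constants $K\ge1$ and $\eta>0$, then a large $\Lambda$, and finally take $\sigma$ large. Implied constants never depend on $\Lambda$ or $\sigma$. They may depend on $K$ and $\eta$ once these have been fixed. Put
\begin{gather*}
 \gamma=\frac{b_*}{2\sigma},\qquad J=\lceil K\sigma\rceil,\qquad d(s)=\min\{\ell(s),\sigma\},\qquad W(s)=\frac{\ell(s)}{(\sigma+|s|)^{1/2}}\le1,\\
 R(s)=\sum_{i=1}^J\frac1{s+i^2},\qquad P(s)=R(s)+\sum_{|j|\le J}\frac{b_j}{s-p_j},\qquad Y_>(s)=\sum_{|j|>J}\frac{b_j}{s-p_j},\\
 F=\gamma+R+Y=\gamma+P+Y_>,\qquad G_0(s)=\gamma+P(s+2\sigma)+Y_>(s).
\end{gather*}
If $\Re s\ge-\ell(\Im s)/2$, then $|s+i^2|\gtrsim|s|+i^2$, and hence
\begin{equation}\label{Rup}
 |R|\lesssim\ell^{-1},\qquad|R'|\lesssim\ell^{-3}.
\end{equation}
Using the terms with $\ell(s)/2\le i\le\ell(s)$ if $\ell(s)\le\sigma$, and using $\gamma$ otherwise, we get
\begin{equation}\label{Rlow}
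 \gamma+\Re R(s)\gtrsim1/d(s),\qquad\Re s\ge0.
\end{equation}
We shall also use that $|s+2\sigma-p|\ge|s-p|$ whenever $\Re s\ge-\sigma$ and $\Re p\le0$.

\medskip
\emph{Step 1: $G_0$ has no slow zeros.} We claim that, for large $K$,
\begin{equation}\label{G0}
 |G_0(s)|\gtrsim\sigma^{-1}+\delta_J(s)^{-1},\qquad\Re s\ge-\sigma.
\end{equation}
In this half-plane $\Re P(s+2\sigma)\ge0$. If $\delta_J(s)\ge\sqrt K\sigma$, then \eqref{sums} gives $\Re G_0\ge\gamma-O(1/(K\sigma))\ge\gamma/2$.

Otherwise $\tau=s-p_j$ satisfies $|\tau|<\sqrt K\sigma$ for some $|j|>J$. For large $K$ this $p_j$ is the nearest pole. By \eqref{reg}, \eqref{Rup} and \eqref{sums},
\[
 G_0(s)-\gamma-\frac{b_j}\tau=\Big(Y(s)-\frac{b_j}\tau\Big)+R(s+2\sigma)-\sum_{|i|\le J}\frac{2\sigma b_i}{(s-p_i)(s+2\sigma-p_i)}=O\Big(\frac1{K\sigma}\Big).
\]
Since $\Re(\gamma\tau)\ge-b_j/2$, we have $|\gamma+b_j/\tau|\ge\max\{\gamma,b_j/(2|\tau|)\}$. This proves \eqref{G0}, and we fix $K$.

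\medskip
\emph{Step 2: a reference quotient.} Let $\Pi=\{s:\Re s\ge-\eta d(\Im s)\}$ with $0<\eta<1/2$. If $p_j$ is a nearest pole, then
\begin{equation}\label{Floc}
 F(s)=\frac{b_j}{s-p_j}+O\big(1/d(s)\big),\qquad s\in\Pi.
\end{equation}
Hence $|F|\asymp1/\delta$ where $\delta\le\eta_1d$, for a small $\eta_1$ independent of $\eta$. Elsewhere in $\Pi$, \eqref{sums}, \eqref{Rup} and \eqref{Rlow} give $\Re F\ge(c-C\eta\eta_1^{-2})/d$ with constants $c,C>0$. We can therefore fix $\eta$ so that
\begin{equation}\label{F}
 |F|\asymp d^{-1}+\delta^{-1}\quad\text{on }\Pi.
\end{equation}
Thus $h_0=G_0/F$ is holomorphic on $\Pi$, with $h_0(p_j)=0$ for $|j|\le J$ and $h_0(p_j)=1$ for $|j|>J$.

Let $\Omega=2\max\{\omega_J,J^2\}\asymp\sigma^2$. Let $\Gamma=\partial\Pi$ be oriented upwards, and let $\Gamma_0$ be its part with $|\Im z|\le\Omega$. The function $f(s)=h_0(s)-s/(s+2\sigma)$ satisfies
\begin{equation}\label{f}
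 |f(s)|\lesssim\sigma/|s|\quad(s\in\Pi,\ |s|\ge\Omega),\qquad |f(z)|\lesssim W(z)\quad(z\in\Gamma_0).
\end{equation}
The first bound holds because $|h_0(s)-1|=|P(s+2\sigma)-P(s)|/|F(s)|\lesssim\sigma^3/|s|^2$. For the second, note that $\delta_J\gtrsim\sigma$ on $\Gamma$. So on $\Gamma_0$,
\[
 |G_0(z)|\le\gamma+|(R+Y)(z+2\sigma)|+|Y_>(z)-Y_>(z+2\sigma)|\lesssim(\sigma+|z|)^{-1/2},
\]
while $1/|F(z)|\lesssim\ell(z)$ and $|z/(z+2\sigma)|\lesssim W(z)$.

\medskip
\emph{Step 3: kernels with shared poles.} Let $\mathcal R$ be the space of rational functions that vanish at infinity and have poles only at the points
\[
 \ii t-2\sigma,\quad t\in\sigma\mathbb Z,\ |t|\le\Omega+\sigma,\qquad\text{of order at most }8\lceil2\Lambda\sigma/\ell(t)\rceil.
\]
Summing these orders gives
\begin{equation}\label{dim}
 \dim\mathcal R\lesssim\Lambda\sigma+\sum_{1\le i\le1+\Omega/\sigma}\big(1+\Lambda\sqrt{\sigma/i}\big)\lesssim\Lambda\sigma.
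\end{equation}
We use kernels of the type familiar from Dzyadyk's approximation of the Cauchy kernel \cite{DS}. Let $z$ be a point of $\Gamma_0$, or a pole $p_j$ with $|\omega_j|\le\Omega$. Then $\ell(z)\lesssim\sigma$, so $r_z=\ell(z)/\Lambda\le\sigma/2$ for large $\Lambda$. Let $t\in\sigma\mathbb Z$ be nearest to $\Im z$, and put $N=\lceil\sigma/r_z\rceil$ and
\[
 Q(s)=\frac{2\sigma-(s-\ii t)}{2\sigma+(s-\ii t)},\qquad
 \Phi_z(s)=\bigg[\frac{2\sigma+z-\ii t}{2\sigma+s-\ii t}\cdot\frac1N\sum_{i=0}^{N-1}\Big(\frac{Q(s)}{Q(z)}\Big)^i\bigg]^8.
\]
Then $\Phi_z(z)=1$, and $\Phi_z$, $(s-z)\Phi_z$ and $(1-\Phi_z)/(s-z)$ belong to $\mathcal R$.

We have $1\le|Q(z)|\le2$, and $|Q(s)|^N\lesssim1$ for $\Re s\ge-r_z$. So the bracket is bounded in that half-plane. Summing the geometric series and using
\[
 Q(z)-Q(s)=\frac{4\sigma(s-z)}{(2\sigma+s-\ii t)(2\sigma+z-\ii t)}
\]
shows that it is also $O(r_z/|s-z|)$ there. Cauchy's estimates give
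\begin{equation}\label{Phi}
 |\Phi_z^{(\nu)}(s)|\lesssim r_z^{-\nu}\big(1+|s-z|/r_z\big)^{-8},\qquad s\in\ii\R,\ \nu=0,1,2.
\end{equation}

\medskip
\emph{Step 4: rational approximation.} Put $V(s)=(1+(|s|-\Omega)_+/\sigma)^{-3/4}$ and
\[
 \|e\|_*=\max_{\nu=0,1,2}\ \sup_{s\in\ii\R}\ \Big(\frac{d(s)}\Lambda\Big)^\nu\frac{|e^{(\nu)}(s)|}{W(s)V(s)}.
\]
For $s\in\ii\R$ and $z$ as in Step 3, let $\vartheta=\vartheta(s,z)=1+|s-z|/\ell(z)$. Both $\ell(s)/\ell(z)$ and its reciprocal are $O(\vartheta)$. It follows that
\begin{equation}\label{temp}
 W(z)\lesssim\vartheta W(s),\qquad d(s)\lesssim\vartheta\ell(z),\qquad1\lesssim\vartheta V(s).
\end{equation}
Moreover $\vartheta\gtrsim1+|\varphi(\Im s)-\varphi(\Im z)|$ for $\varphi(t)=\int_0^t\dd t'/\ell(t')$, and the points $\varphi(\omega_j)$ are uniformly separated. Hence
\begin{equation}\label{int}
 \int_{\Gamma_0}\vartheta(s,z)^{-2}\frac{|\mathrm dz|}{\ell(z)}+\sum_{|\omega_j|\le\Omega}\vartheta(s,p_j)^{-2}\lesssim1.
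\end{equation}
Define
\[
 e_1(s)=-\frac1{2\pi\ii}\int_{\Gamma_0}\frac{f(z)\Phi_z(s)}{s-z}\dd z,\qquad e_2(s)=-\frac1{2\pi\ii}\int_{\Gamma\setminus\Gamma_0}\frac{f(z)}{s-z}\dd z.
\]
By \eqref{f}, Cauchy's formula applies to $f$ in $\Pi$. It gives
\begin{equation}\label{rat}
 h_0+e_1+e_2=\frac s{s+2\sigma}+\frac1{2\pi\ii}\int_{\Gamma_0}f(z)\frac{1-\Phi_z(s)}{s-z}\dd z\ \in\ 1+\mathcal R.
\end{equation}
On $\Gamma_0$ we have $|\Re z|\asymp\ell(z)$, so $|s-z|\asymp\ell(z)\vartheta$ for $s\in\ii\R$. By \eqref{f} and \eqref{Phi}, the $\nu$-th derivative of the integrand of $e_1$ is $O(W(z)r_z^{-\nu}\Lambda^{-8}\vartheta^{-9}/\ell(z))$. Thus $\|e_1\|_*\lesssim\Lambda^{-8}$ by \eqref{temp} and \eqref{int}.

On $\Gamma\setminus\Gamma_0$ we have $|\Re z|\asymp\sigma$, and so
\[
 |e_2^{(\nu)}(\ii\omega)|\lesssim\sigma^{1-\nu}\int_{|t|>\Omega}\frac{\dd t}{|t|(\sigma+|t-\omega|)}\lesssim\sigma^{1-\nu}\,\frac{\log(\Omega+|\omega|)}{\Omega+|\omega|}.
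\]
Here $WV\ge\sigma^{-1/2}$ for $|\omega|\le\Omega$, and $WV\gtrsim(\sigma/|\omega|)^{3/4}$ otherwise. Hence $\|e_2\|_*\lesssim\sigma^{-1/4}\log\sigma$, which is at most $\Lambda^{-8}$ for large $\sigma$.

\medskip
\emph{Step 5: interpolation.} For a function $e$ with $\|e\|_*<\infty$ put
\[
 g_e(s)=\sum_{|\omega_j|>\Omega}\frac{b_je(p_j)}{s-p_j}.
\]
The frequencies in this sum have gaps $\gtrsim\sigma$, so $\sum_{|\omega_j|>\Omega}V(p_j)^2\lesssim1$. With the Cauchy-Schwarz inequality and \eqref{sums} we get
\begin{equation}\label{g}
 \sum_{|\omega_j|>\Omega}|e(p_j)|^2\lesssim\|e\|_*^2,\qquad|g_e|\lesssim\|e\|_*\big(\sigma^{-1}+\delta_J^{-1}\big).
\end{equation}
In the same way $|g_e(p_j)|\lesssim\|e\|_*/\sigma$ for $|\omega_j|\le\Omega$. We want $e=e_1+e_2+e_3$ to satisfy
\begin{equation}\label{interp}
 e(p_j)=0,\qquad e'(p_j)=g_e(p_j)/b_j\qquad(|\omega_j|\le\Omega),
\end{equation}
where, with $r_j=r_{p_j}$ and unknown coefficients $\alpha=(\alpha_j,\alpha_j')_j$,
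\[
 e_3(s)=\sum_{|\omega_j|\le\Omega}W(p_j)\Big(\alpha_j+\alpha_j'\frac{s-p_j}{r_j}\Big)\Phi_{p_j}(s)\in\mathcal R.
\]
By \eqref{Phi} and \eqref{temp}, the $j$-th term contributes $O(\|\alpha\|_\infty\vartheta(s,p_j)^{-3})$ to the quotients defining $\|e_3\|_*$. At $s=p_i$ with $i\ne j$ there is an extra factor $\Lambda^{-7}$, since $|p_i-p_j|\gtrsim\ell(p_j)$. In particular $\|e_3\|_*\lesssim\|\alpha\|_\infty$ by \eqref{int}.

Multiply the two equations in \eqref{interp} by $1/W(p_j)$ and $r_j/W(p_j)$, respectively. Note that $r_j\asymp d(p_j)/\Lambda$ and $r_j/W(p_j)\lesssim\sigma/\Lambda$. We obtain a square linear system for $\alpha$ with right-hand side $O(\Lambda^{-8})$. In the $\ell_\infty$ operator norm, its matrix differs by $O(1/\Lambda)$ from the block diagonal matrix with blocks
\[
 \begin{pmatrix}1&0\\ r_j\Phi_{p_j}'(p_j)&1\end{pmatrix}.
\]
These blocks have uniformly bounded inverses by \eqref{Phi}. So for large $\Lambda$ the system has a solution, and $\|e\|_*\lesssim\Lambda^{-8}$. By \eqref{rat}, $h=h_0+e$ belongs to $1+\mathcal R$.

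Replacing $e(s)$ by $\frac12(e(s)+\overline{e(\bar s)})$ preserves these two properties and \eqref{interp}, and makes $h$ real. Write $g=g_e$ and $\varepsilon=\Lambda^{-6}$. Then
\begin{equation}\label{e}
 |e^{(\nu)}|\lesssim\varepsilon Wd^{-\nu}\quad\text{on }\ii\R,\qquad\nu=0,1,2.
\end{equation}

\medskip
\emph{Step 6: the controller.} Let $G=G_0+g$. For large $\Lambda$, \eqref{G0} and \eqref{g} give $|G|\gtrsim1/\sigma$ in $\Re s\ge-\sigma$. From the values of $h_0$ and $e$ at the poles,
\[
 G(s)=\gamma+P(s+2\sigma)+\sum_j\frac{b_jh(p_j)}{s-p_j}.
\]
Therefore
\[
 q(s):=G(s)-h(s)Y(s)=\gamma+P(s+2\sigma)-\sum_jb_j\,\frac{h(s)-h(p_j)}{s-p_j}.
\]
Each difference quotient lies in the finite-dimensional space $\mathcal R$. The series converges pointwise away from the poles, so its sum lies in $\mathcal R$ too. Thus $Z=h/q$ is a real rational function with
\begin{equation}\label{Z}
 \deg Z\le\dim\mathcal R+3J\lesssim\Lambda\sigma,\qquad Z(\infty)=2\sigma/b_*,\qquad Y+1/Z=G/h.
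\end{equation}
The last function has no zeros in $\Re s\ge-\sigma$, because $h$ has no poles there.

\medskip
\emph{Step 7: passivity.} Since $G_0=h_0F$, we have $1/Z=\gamma+R+(g-eF)/h$. We claim that
\begin{equation}\label{key}
 |(g-eF)/h|\lesssim\varepsilon/d\quad\text{on }\ii\R.
\end{equation}
Let $p_j$ be a pole nearest to $s\in\ii\R$. It suffices to treat $\tau=s-p_j\ne0$. Along the segment $[p_j,s]$, the weights $W$ and $d$ vary only by bounded factors. Also
\[
 \sigma^{-1}\lesssim W(s)/d(s)\lesssim1/d(s+2\sigma).
\]
Write $F=b_j/\tau+F_j$ and $g=b_je(p_j)/\tau+g_j$. By \eqref{Floc}, $|F_j|\lesssim1/d$. Every pole $p_i$ of $g_j$ has distance $\gtrsim\sigma|i-j|$ from the segment. So \eqref{g} gives $|g_j|\lesssim\varepsilon/\sigma$ and $|g_j'|\lesssim\varepsilon/\sigma^2$ on the segment. Now
\begin{equation}\label{split}
 g-eF=g_j(s)-b_j\frac{e(s)-e(p_j)}\tau-e(s)F_j(s).
\end{equation}
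\begin{enumerate}
\item Let $|j|>J$. Then $d\asymp\sigma$, and \eqref{G0} and \eqref{F} give $|h_0|\gtrsim1$. By \eqref{e}, $|h|\gtrsim1$ for large $\Lambda$, and \eqref{split} is $O(\varepsilon/d)$.
\item Let $|j|\le J$. Then $|\tau|\lesssim d$, so $|F|\lesssim1/|\tau|$. By \eqref{Rlow},
\[
 |G_0(s)|\ge\gamma+\Re R(s+2\sigma)\gtrsim W/d.
\]
Hence $|h_0|\gtrsim W|\tau|/d$. Since $e(p_j)=0$, we have $|e|\lesssim\varepsilon W|\tau|/d$, and so $|h|\gtrsim W|\tau|/d$. By \eqref{interp}, the first two terms on the right of \eqref{split} cancel at $\tau=0$. Taylor's formula and \eqref{e} then show that \eqref{split} is $O(\varepsilon W|\tau|/d^2)$.
\end{enumerate}
This proves \eqref{key}. By \eqref{Rlow} we can now fix $\Lambda$ so that $1/Z$ is bounded on $\ii\R$ and $\Re(1/Z)\gtrsim1/\sigma$ there.

It remains to exclude poles of $1/Z$ in the right half-plane. The function $h/G=(Y+1/Z)^{-1}$ is bounded and holomorphic in $\Re s\ge0$. Its real part is positive on $\ii\R\setminus\{p_j\}$, and hence in $\Re s>0$. So $h$ has no zeros in $\Re s>0$, and $1/Z=q/h$ is bounded and holomorphic in $\Re s\ge0$. By the minimum principle, $\Re(1/Z)\gtrsim1/\sigma$ there. Consequently $Z$ has no poles in $\Re s\ge0$, and $\Re Z\ge\kappa$ there for some $\kappa>0$.

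The positive real lemma \cite{Wil} states that a minimal realisation of a proper positive real function is passive for a suitable inner product. Applied to $Z-\kappa$, it shows that a minimal real realisation of $Z$ is strictly passive. By \eqref{Z} its order is $O(\sigma)$. As $Z(p_j)\ne0$ for all $j$, {\bf (E)} shows that there is no closed-loop eigenvalue in $\Re s\ge-\sigma$. Since $b_*D_c=2\sigma$, Lemma \ref{gph} completes the proof. \qed

\medskip
A jump in the coefficients causes a second obstruction, which does not depend on passivity. A controller with few states is almost static on some long range of wave numbers, and there it cannot cancel the reflection from the jump.

\begin{thrm}[Limit for Chains with a Jump]\label{jump}
Suppose that $\rho$ or $EI$ is discontinuous at some joint. Then there is a constant $C$, depending only on the chain, such that for every controller \eqref{C} of order $n$, passive or not, the closed loop has an eigenvalue with real part at least $-C(n+1)$.
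\end{thrm}

\textbf{Proof.}
Otherwise there are controllers $Z_\nu$ of order $n_\nu$ without closed-loop eigenvalues in $\Re s\ge-\sigma_\nu$, where $\sigma_\nu/(n_\nu+1)\to\infty$. Necessarily $Z_\nu\not\equiv0$. We pass to subsequences without comment.

The rational function $r_\nu(k)=\ii k/Z_\nu(\ii k^2)$ is non-constant, of degree at most $2n_\nu+1$. Choose $L_\nu\to\infty$ with $L_\nu(n_\nu+1)=o(\sigma_\nu)$. Consider $6n_\nu+4$ disjoint open discs of radius $L_\nu$, centred at $2L_\nu,4L_\nu,\dots$. On one of them, $r_\nu$ omits the values $0$, $1$ and $\infty$. Its centre $\hat k_\nu$ satisfies $\hat k_\nu\to\infty$ and $\hat k_\nu=o(\sigma_\nu)$. By the theorems of Montel and Picard, $r_\nu(\hat k_\nu+\cdot)$ converges on $\C$, locally uniformly in the spherical metric, to a constant $c\in\C\cup\{\infty\}$.

Let $U$ be as in \eqref{U}. By Lemma \ref{data}, on each compact set $U(\hat k_\nu+\cdot)$ is the sum of a uniformly bounded holomorphic function and boundedly many separated simple poles, with residues of modulus $\asymp1$. So it converges in the same sense to a non-constant meromorphic function $U_\infty$. For $\tau$ in a compact set, $\Re(\ii(\hat k_\nu+\tau)^2)=o(\sigma_\nu)$. Hence {\bf (E)} implies $U(\hat k_\nu+\tau)\ne r_\nu(\hat k_\nu+\tau)$ for large $\nu$. By Hurwitz's theorem, $U_\infty$ omits the value $c$.

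We show that, on the contrary, $U_\infty$ takes every value. For real $\tau$, apply Lemma \ref{wkb} with $k=\hat k_\nu+\tau$ and the normalisation $t_3(L)=1$. We may assume that all $\ee^{\ii\hat k_\nu T_j}$ converge. After absorbing non-zero constants into the maps $S_j$, we find that $z(0)$ converges to
\[
 \Psi(\tau)=\ee^{-\ii\tau T_1}S_1\ee^{-\ii\tau T_2}\cdots S_{m-1}\ee^{-\ii\tau T_m}z_0,\qquad z_0\ne0.
\]
This is a finite sum of exponentials $\ee^{\ii\lambda\tau}$ with real frequencies $\lambda$. Extend it to $\C$, and put $\Psi^*(\tau)=\overline{\Psi(\bar\tau)}$. The vector $(\Psi,\Psi^*)$ arises from $(z_0,\bar z_0)$ by a product of invertible matrices, so it has no complex zeros. By \eqref{U} and Lemma \ref{wkb}(2), $U_\infty$ is a M\"obius transform of $\Psi/\Psi^*$. It therefore suffices to show that $A\Psi+B\Psi^*$ has a zero whenever $(A,B)\ne(0,0)$.

Let $T=T_1+\dots+T_m$. Since all $a_j\ne0$, the frequency $-T$ occurs in $\Psi$, whereas $T$ does not. Let $l^j$ be the first joint with a jump, and put $T'=T_1+\dots+T_j$ and $T''=T-T'$. In the factor to the right of $S_j$, the frequency $-T''$ occurs and $T''$ does not. As $a_j'\ne0$ and $a_i'=0$ for $i<j$, the frequency $T''-T'\ne-T$ also occurs in $\Psi$.

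So $A\Psi+B\Psi^*$ has at least two frequencies if $AB=0$. If $AB\ne0$, it has the frequencies $\pm T$. By Hadamard's theorem, an exponential sum without zeros is a single exponential. Hence $A\Psi+B\Psi^*$ has a zero, which is the desired contradiction. \qed

\medskip
In terms of the beam system, the results read as follows.

\begin{thrm}[Optimal Decay Rate of Serially Connected Euler-Bernoulli Beams]\label{main}
Let Assumption \ref{R} hold, and consider \eqref{EB} with rigid joints, \eqref{BC} and \eqref{C}. Let $\sigma^*(n)$ be the supremum of the decay rates over all strictly passive controllers of order at most $n$. There are constants $c,C>0$, depending only on the chain, such that
\[
 c\,(n+1)\le\sigma^*(n)\le5\omega_*n+C,\qquad n=0,1,2,\dots
\]
The upper bound holds for every passive closure of order $n$. If $\rho$ or $EI$ jumps at a joint, then every controller \eqref{C} of order $n$, passive or not, leaves a closed-loop eigenvalue in $\Re s\ge-C(n+1)$.
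\end{thrm}

\textbf{Proof.}
The upper bounds are Theorems \ref{upper} and \ref{jump}. For large $n$, the lower bound is Theorem \ref{lower} with $\sigma$ a small multiple of $n$. For the finitely many remaining $n$, it follows from the positive decay rate of a static damper. \qed

\section{Conclusion}\label{sec4}

For a clamped chain with rigid joints and piecewise Lipschitz coefficients, the finite-dimensional passive controllers of \cite{A} can achieve arbitrarily large decay rates through a single force port. The number of states required is comparable to the rate when the rate is large. If the chain has a jump, passivity costs at most a constant factor among linear controllers at that port.

We have not determined whether $\sigma^*(n)/n$ converges, or whether non-passive controllers do better than linearly when $\rho$ and $EI$ are continuous. The constructed controller uses the spectral data of the given chain, so its rate is guaranteed only for that chain. We also give no upper bound for the constant $M$ in $\|\ee^{t\A}\|\le M\ee^{-\sigma t}$.

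\end{document}
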